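# Splitting the Reward Error at the Cutoff: A Short Proof of the Composed Guarantee for Pruned DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) can be made cheaper by truncating each response, scoring a random subset of the remaining positions, and differentiating only one of the two responses. Wu et al. (2026) bound the optimality gap, gradient bias, and parameter error that result from doing all three. We give a shorter, self-contained proof of these bounds. It writes the reward error as one sum over the whole response and splits that sum at the cutoff. The first part has mean zero and small variance at every cutoff, and the second is bounded term by term. One identity for the loss then gives the optimality gap, and its derivative gives the gradient bias. The variance decomposition and the inverse-moment estimate for the cutoff law in the original proof are no longer needed. No constant gets worse, the position terms shrink by a factor approaching the minimum retained fraction, and the bounds extend to any parameter-independent cutoff law.

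## 1 Introduction

DPO trains a policy through a logistic loss on the reward margin between a chosen and a rejected response (Rafailov et al., 2023). Wu et al. (2026) reduce its cost by position, sequence, and branch pruning. Their analysis culminates in a guarantee for the three modes combined, stated in their Section 3.5 and their appendix on the composed bias and error budget. We treat this guarantee as their main theorem. Their proof is the only one we know.

That proof analyzes position and sequence pruning separately and joins the results through the mean reward of the retained prefix. Joining them takes extra work, because token scores can vary much more within a prefix than over the whole response. We therefore ask: *can the error be divided so that the variance within a prefix never has to be estimated?*

It can. Suppose a response has token scores $u_1,\dots,u_T$ with mean $R$, and $\hat R$ is the mean of a uniform sample from the first $M$ scores. Then

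$$
\hat R-R=\frac1T\sum_{t\le M}(\hat R-u_t)+\frac1T\sum_{t>M}(\hat R-u_t).
$$

The first sum is centered. Since it is divided by $T$, the full-response variance controls it directly. The second sum has only $T-M$ terms.

This split yields:

- a proof of the composed guarantee whose only sampling calculation for positions is the one already needed without truncation (Lemma 1, Theorem 1).
- smaller position terms, and bounds that also hold for deterministic or correlated cutoffs (Section 3.5).
- the loss and gradient bounds for each mode alone as special cases (Section 4).

## 2 Related Work

**Training on part of a response.** Qi et al. (2025) study reward models and DPO trained on truncated responses. For policy-gradient training, Sang et al. (2026) and Hwang and Kim (2026) reweight randomly retained tokens or prefixes to obtain unbiased gradients. In Wu et al. (2026), the sampled mean sits inside a nonlinear loss and truncation is not reweighted, so a bias remains. We use their algorithm and assumptions, and prove their bounds on this bias.

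**Finite-population sampling.** Inverse-probability weighting goes back to Horvitz and Thompson (1952), and the variance of a sample drawn without replacement is classical (Cochran, 1977). Cut-off survey designs likewise distinguish sampling error from the error due to excluded units (Benedetti et al., 2010). Adding the first sum above to $R$ gives the usual stratified estimator that samples the prefix and enumerates the suffix. We use this estimator only as a point of comparison in the proof.

**Biased objectives and stochastic approximation.** Lipschitz and Taylor bounds for a function of a sample mean are standard in conditional stochastic optimization (Hu et al., 2020). The versions for the DPO loss used below, including their constants, are those of Wu et al. The induction for strongly convex stochastic gradient descent (SGD) is also standard (Nemirovski et al., 2009; Rakhlin et al., 2012). Our contribution is the decomposition to which these tools are applied.

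## 3 Splitting the Pruning Error

### 3.1 Formulation

A preference pair has a chosen side $w$ and a rejected side $l$. Side $b$ has $T_b$ tokens, with differentiable policy–reference log-ratios $u_{b,t}(\theta)$. Execution is causal, so truncation leaves the retained $u_{b,t}$ unchanged. For $\beta>0$, put

$$
R_b=\frac1{T_b}\sum_{t\le T_b}u_{b,t},\qquad \Delta=R_w-R_l,\qquad \ell(d)=\log(1+e^{-\beta d}),\qquad F=\mathbb E\,\ell(\Delta).
$$

Following Wu et al., assume that on a parameter region $\Omega$,

$$
|u_{b,t}|\le U,\qquad \|\nabla u_{b,t}\|\le G,\qquad v_b:=\frac1{T_b}\sum_{t\le T_b}(u_{b,t}-R_b)^2\le\bar v,\qquad T_b\ge T_0\ge2. \tag{1}
$$

Sequence pruning draws cutoffs $M_b\in\{1,\dots,T_b\}$. Given the pair and the cutoffs, position pruning draws independent uniform subsets $S_b\subseteq\{1,\dots,M_b\}$ of size $k_b=\lceil\alpha M_b\rceil$, where $\alpha\in(0,1]$. No sampling law depends on $\theta$. The pruned reward, margin, and objective are

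$$
\hat R_b=\frac1{k_b}\sum_{t\in S_b}u_{b,t},\qquad \hat\Delta=\hat R_w-\hat R_l,\qquad F_{AP}=\mathbb E\,\ell(\hat\Delta).
$$

Write $h_b=1-M_b/T_b$. The cutoff law enters only through numbers $\varepsilon\ge0$ and $M_0\ge2$ such that

$$
\mathbb E[h_w+h_l]\le\varepsilon,\qquad M_b\ge M_0\ \text{ whenever } M_b>1. \tag{2}
$$

Every law satisfies (2) with $M_0=2$ and $\varepsilon=\mathbb E[h_w+h_l]$. Wu et al. take $M_b=\lceil\rho_bT_b\rceil$ with $\rho_b$ uniform on $(\rho_{\min},1)$, where $0<\rho_{\min}<1$. Then $h_b\le1-\rho_b$, and (2) holds with

$$
\varepsilon=1-\rho_{\min},\qquad M_0=\max(2,\lceil\rho_{\min}T_0\rceil). \tag{3}
$$

Now split each reward error at its cutoff:

$$
X_b=\frac1{T_b}\sum_{t\le M_b}(\hat R_b-u_{b,t}),\qquad Y_b=\frac1{T_b}\sum_{t>M_b}(\hat R_b-u_{b,t}).
$$

With $X=X_w-X_l$ and $Y=Y_w-Y_l$, we have $\hat\Delta=\Delta+X+Y$.

### 3.2 The Position Error

The size of $X$ is governed by

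$$
r:=\frac{1-\alpha}{\alpha(M_0-1)}\cdot\frac{M_0}{T_0}.
$$

**Lemma 1 (Position error).** *At every $\theta\in\Omega$, conditionally on the pair and both cutoffs,*

$$
\mathbb EX=0,\qquad \mathbb EX^2\le2\bar v\,r,\qquad \mathbb E\|\nabla X\|^2\le2G^2r.
$$

The proof, in Appendix B.1, is one covariance calculation.

### 3.3 The Sequence Error

The sum defining $Y_b$ has $h_bT_b$ terms. Each has absolute value at most $2U$ and gradient norm at most $2G$. Hence (2) gives

$$
\mathbb E|Y|\le2U\varepsilon,\qquad \mathbb E\|\nabla Y\|\le2G\varepsilon. \tag{4}
$$

### 3.4 The Branch Noise

Branch pruning independently picks side $b$ with probability $q_b>0$, where $q_w+q_l=1$, and differentiates only that reward:

$$
\hat g=\begin{cases}\phantom{-}\ell'(\hat\Delta)\nabla\hat R_w/q_w&\text{with probability }q_w,\\ -\ell'(\hat\Delta)\nabla\hat R_l/q_l&\text{with probability }q_l.\end{cases}
$$

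Averaging the two cases gives $\nabla\ell(\hat\Delta)$. Since $|\ell'|\le\beta$ and $\|\nabla\hat R_b\|\le G$,

$$
\mathbb E\hat g=\nabla F_{AP},\qquad \mathbb E\|\hat g\|^2\le\beta^2G^2\Bigl(\frac1{q_w}+\frac1{q_l}\Bigr)=\frac{\beta^2G^2}{q_wq_l}. \tag{5}
$$

Projected SGD on a closed convex set $\Theta\subseteq\Omega$ starts at $\theta_0\in\Theta$ and sets $\theta_{n+1}=\Pi_\Theta(\theta_n-\eta_ng_n)$. Here $g_n$ averages $m$ independent copies of $\hat g$ at $\theta_n$, each with a fresh pair, cutoffs, subsets, and branch.

### 3.5 Composition

Define

$$
C_A=\frac{\beta^3G\bar v}{3\sqrt3}+\frac{\beta^2G\sqrt{\bar v}}2,\qquad C_P=G(\beta^2U+2\beta).
$$

**Theorem 1 (Composed guarantee).** *Assume (1) and (2).*

**(a) Optimality gap.** *If $\theta^*$ and $\theta^*_{AP}$ minimize $F$ and $F_{AP}$ over $\Omega$, then*

$$
0\le F(\theta^*_{AP})-F(\theta^*)\le\frac{\beta^2\bar v}4\,r+4\beta U\varepsilon.
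$$

**(b) Gradient bias.** *Throughout $\Omega$,*

$$
\|\nabla F_{AP}-\nabla F\|\le C_Ar+C_P\varepsilon.
$$

**(c) Error budget.** *Let $F$ and $F_{AP}$ be twice differentiable, with respective stationary points $\theta^*\in\Omega$ and $\theta^*_{AP}\in\operatorname{int}\Theta$, for example interior minimizers. Suppose that $F_{AP}$ is $\mu$-strongly convex and $L$-smooth on $\Theta$, and that $\nabla^2F\succeq\mu_FI$ on the segment between the two points, where $\mu,\mu_F>0$. Choose $t_0\ge\max(2,2L/\mu)$ and put*

$$
\eta_n=\frac2{\mu(n+t_0)},\qquad A=\max\Bigl\{t_0\|\theta_0-\theta^*_{AP}\|^2,\ \frac{4\beta^2G^2}{q_wq_l\,\mu^2m}\Bigr\}.
$$

*Then for every $N\ge0$ we have $\mathbb E\|\theta_N-\theta^*_{AP}\|^2\le A/(N+t_0)$ and*

$$
\sqrt{\mathbb E\|\theta_N-\theta^*\|^2}\le\frac{C_Ar+C_P\varepsilon}{\mu_F}+\sqrt{\frac A{N+t_0}}.
$$

Appendix B.2 proves (a) and (b), and Appendix B.3 proves (c).

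Wu et al. state these bounds for the values (3) and $q_w=q_l=1/2$, with

$$
r_{A|P}=\frac{1-\alpha}{\alpha(M_0-1)}
$$

in place of $r$. Under (3) we have $M_0\le T_0$, so $r=(M_0/T_0)\,r_{A|P}\le r_{A|P}$. Theorem 1 therefore implies all three of their bounds. The improvement factor $M_0/T_0$ tends to $\rho_{\min}$ as $T_0$ grows.

## 4 Comparison with the Original Proof

Nothing in this section is needed to prove Theorem 1.

**Steps removed.** The original proof passes through the prefix-only objective and reapplies its position bounds inside each prefix. This requires two further arguments. A three-term decomposition of the sum of squares first bounds the prefix variance by $(T_b/M_b)v_b$. The resulting factor is then averaged using

$$
\mathbb E\Bigl[\mathbf 1_{\{M_b>1\}}\frac{T_b}{M_b(M_b-1)}\Bigr]\le\frac1{M_0-1}.
$$

This estimate is stated there without derivation. It depends on the cutoff law, and fails for a constant cutoff $M_b=M_0<T_b$. Our proof drops both arguments and adds no estimate in their place.

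**Why they disappear.** The original proof measures the deviation of $\hat R_b$ from the prefix mean. Our $X_b$ is only the fraction $M_b/T_b$ of that deviation. The rest goes into $Y_b$ at no cost, because the bound $|Y_b|\le2Uh_b$ holds for a sample mean just as it does for the prefix mean.

The difference can be large. Take $T$ scores $a,-a,0,\dots,0$, with variance $v=2a^2/T$, and let $M=2$ and $\alpha=1/2$. Then $\hat R_b=\pm a$ has variance $Tv/2$, whereas $X_b=\pm2a/T$ has variance $2v/T$.

**Steps retained.** Both proofs use a finite-population covariance, derivative bounds for $\ell$, and the usual curvature and SGD arguments. We claim no new idea in the passage from (b) to (c).

**Single modes.** Without truncation, take $\varepsilon=0$ and $M_0=T_0$, so that $r=(1-\alpha)/[\alpha(T_0-1)]$. Theorem 1 then gives the position-only bounds of Wu et al. Their variance-dependent form also follows, because $Y=0$ and equations (6)–(8) below give

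$$
0\le F_{AP}-F\le\frac{\beta^2}8\,\mathbb EX^2,\qquad \mathbb E[X^2\mid\text{pair}]=\sum_b\frac{T_b-k_b}{k_b(T_b-1)}\,v_b.
$$

Taking $\alpha=1$ instead gives $r=0$ and their sequence-only bounds.

## 5 Conclusion

Splitting the reward error at the cutoff leaves a centered part controlled by the full-response variance and a remainder controlled by the discarded fraction. With this split, the composed guarantee takes no more work than the bounds for the separate modes, and it holds for every parameter-independent cutoff law.

## Limitations

The truncation term $4\beta U\varepsilon$ is unchanged. As Wu et al. observe, it makes (a) uninformative at $\rho_{\min}=1/2$. Part (c) keeps their curvature assumptions, which we do not verify for language models. We report no experiments.

## A Notation

Gradients are taken in $\theta$ with the sampled quantities held fixed, and norms are Euclidean. Unless conditioning is specified, $\mathbb E$ averages over the pair and all sampling. By (1), every function differentiated under an expectation has bounded gradient, so $\nabla$ commutes with $\mathbb E$. We drop the index $b$ when treating one side.

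## B Proofs

### B.1 Proof of Lemma 1

Condition on the pair and the cutoffs, and consider one side. If $M=1$, then $X_b$ is identically zero. Otherwise $M\ge M_0$, and

$$
X_b=\frac1T\sum_{t\le M}\xi_tu_t,\qquad \xi_t=\frac Mk\mathbf 1_{\{t\in S\}}-1.
$$

Each position lies in $S$ with probability $k/M$. Hence $\mathbb E\xi_t=0$, so $\mathbb EX_b=0$, and

$$
c:=\mathbb E\xi_t^2=\frac Mk-1\le\frac{1-\alpha}\alpha.
$$

Since $\sum_t\xi_t=0$, symmetry gives $\mathbb E[\xi_t\xi_j]=-c/(M-1)$ for $t\ne j$. For any fixed vectors $a_1,\dots,a_T$, it follows that

$$
\mathbb E\Bigl\|\sum_{t\le M}\xi_ta_t\Bigr\|^2=\frac c{M-1}\Bigl(M\sum_{t\le M}\|a_t\|^2-\Bigl\|\sum_{t\le M}a_t\Bigr\|^2\Bigr)\le rT\sum_{t\le T}\|a_t\|^2. \tag{6}
$$

The inequality uses $\frac{cM}{M-1}\le\frac{1-\alpha}{\alpha}\cdot\frac{M_0}{M_0-1}=rT_0\le rT$.

Take $a_t=u_t-R$. The shift by $R$ does not change $X_b$, because $\sum_t\xi_t=0$, so $\mathbb EX_b^2\le r\bar v$. Taking $a_t=\nabla u_t$ gives $\mathbb E\|\nabla X_b\|^2\le rG^2$. Both $X_b$ and $\nabla X_b$ are centered and the two sides are conditionally independent, so the second moments add. ∎

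### B.2 Proof of Theorem 1(a) and (b)

With $p=(1+e^{\beta d})^{-1}$, we have $\ell'=-\beta p$, $\ell''=\beta^2p(1-p)$, and $|\ell'''|=\beta^3p(1-p)|1-2p|$. Maximizing over $p\in[0,1]$ gives

$$
|\ell'|\le\beta,\qquad 0\le\ell''\le\frac{\beta^2}4,\qquad |\ell'''|\le\frac{\beta^3}{6\sqrt3}.
$$

Define

$$
P=\ell(\hat\Delta)-\ell(\Delta+X),\qquad Q=\ell(\Delta+X)-\ell(\Delta)-\ell'(\Delta)X.
$$

At each $\theta$, the margin $\Delta$ depends only on the pair, so Lemma 1 gives $\mathbb E[\ell'(\Delta)X]=0$. Therefore

$$
F_{AP}-F=\mathbb E[P+Q]. \tag{7}
$$

**Part (a).** Since $\hat\Delta=\Delta+X+Y$, the derivative bounds and Taylor's theorem give

$$
|P|\le\beta|Y|,\qquad 0\le Q\le\frac{\beta^2}8X^2. \tag{8}
$$

By (4), (7), and Lemma 1,

$$
-2\beta U\varepsilon\le F_{AP}-F\le2\beta U\varepsilon+\frac{\beta^2\bar v}4\,r.
$$

Apply the lower bound at $\theta^*_{AP}$ and the upper bound at $\theta^*$. Together with $F_{AP}(\theta^*_{AP})\le F_{AP}(\theta^*)$ and the optimality of $\theta^*$ for $F$, these prove (a).

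**Part (b).** Differentiate (7). The chain rule gives

$$
\begin{aligned}
\nabla P&=\bigl[\ell'(\hat\Delta)-\ell'(\Delta+X)\bigr]\nabla\hat\Delta+\ell'(\Delta+X)\nabla Y,\\
\nabla Q&=\bigl[\ell'(\Delta+X)-\ell'(\Delta)-\ell''(\Delta)X\bigr]\nabla\Delta+\bigl[\ell'(\Delta+X)-\ell'(\Delta)\bigr]\nabla X.
\end{aligned}
$$

Both $\nabla\Delta$ and $\nabla\hat\Delta$ have norm at most $2G$. Bounding the four terms in order,

$$
\|\nabla P+\nabla Q\|\le\frac{\beta^2G}2|Y|+\beta\|\nabla Y\|+\frac{\beta^3G}{6\sqrt3}X^2+\frac{\beta^2}4|X|\,\|\nabla X\|.
$$

Take expectations using (4) and Lemma 1, with Cauchy–Schwarz for the last term:

$$
\|\nabla F_{AP}-\nabla F\|\le\beta^2GU\varepsilon+2\beta G\varepsilon+\frac{\beta^3G\bar v}{3\sqrt3}\,r+\frac{\beta^2G\sqrt{\bar v}}2\,r=C_P\varepsilon+C_Ar.\qquad∎
$$

### B.3 Proof of Theorem 1(c)

Let $e_n=\theta_n-\theta^*_{AP}$, $D_n=\mathbb E\|e_n\|^2$, and $s=n+t_0\ge2$. We have $\nabla F_{AP}(\theta_n)=He_n$, where $H$ is the average Hessian of $F_{AP}$ on the segment from $\theta^*_{AP}$ to $\theta_n$. Since $\mu I\preceq H\preceq LI$ and $\eta_n\le1/L$,

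$$
\|e_n-\eta_n\nabla F_{AP}(\theta_n)\|=\|(I-\eta_nH)e_n\|\le(1-2/s)\|e_n\|.
$$

By (5), given $\theta_n$, the estimator $g_n$ is unbiased with variance at most $\beta^2G^2/(q_wq_lm)\le\mu^2A/4$. Projection does not increase the distance to $\theta^*_{AP}$, and $(1-2/s)^2\le1-2/s$. Hence

$$
D_{n+1}\le\Bigl(1-\frac2s\Bigr)D_n+\frac A{s^2}.
$$

If $D_n\le A/s$, then $D_{n+1}\le A(s-1)/s^2\le A/(s+1)$. As $D_0\le A/t_0$, induction yields $D_N\le A/(N+t_0)$.

Finally, put $z=\theta^*_{AP}-\theta^*$. Since $\nabla F(\theta^*)=0=\nabla F_{AP}(\theta^*_{AP})$, the curvature of $F$ and part (b) give

$$
\mu_F\|z\|^2\le\langle\nabla F(\theta^*_{AP}),z\rangle=\langle(\nabla F-\nabla F_{AP})(\theta^*_{AP}),z\rangle\le(C_Ar+C_P\varepsilon)\|z\|.
$$

Thus $\|z\|\le(C_Ar+C_P\varepsilon)/\mu_F$. The triangle inequality in $L^2$, applied to $\theta_N-\theta^*=z+e_N$, completes the proof. ∎
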